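# The optimal trade-off between delay and deterministic acceleration for projection and contraction methods with constant step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a given monotone inclusion, an inertial or accelerated method can be slower than the method it is meant to improve. We determine how much acceleration remains possible when this loss is limited on every problem. The reference is the projection and contraction method with constant step size, with or without alternated inertia. A method has *delay* $D$ if it reaches within $n+D(n)$ steps every accuracy that the reference reaches in $n$ steps. Suppose that $D(n)$ is nondecreasing and $D(n)/n$ is nonincreasing. Consider deterministic methods in an infinite-dimensional Hilbert space that use the resolvent with the same step size as the reference. We prove that the least worst-case residual attainable within $N$ steps with delay $D$, relative to the initial distance to the solution set, has exact order
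$$\frac{1}{\sqrt{N\,(1+\min\{D(N),N\})}}.$$
Thus a delay $n^a$, $0<a\le1$, permits the rate $N^{-(1+a)/2}$ and no better, and the rate $1/N$ forces a slowdown by a constant factor on some problems. In the same model, keeping pace with the best of $K$ inertial parameters costs asymptotically a factor of exactly $K$.

**AMS subject classifications:** Primary 47H05, 47J25, 65K15; secondary 90C60.

**Keywords and phrases:** Inclusion problems, alternated inertia, projection and contraction method, anchoring, safeguarding, oracle complexity.

## 1. Introduction

Many models in optimization, game theory and image processing lead to the monotone inclusion problem
$$\text{find } x^*\in\mathcal H \text{ such that } 0\in(A+B)x^*. \tag{1}$$
Here $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous, and $B:\mathcal H\to2^{\mathcal H}$ is maximally monotone. We write $\Omega$ for the solution set.

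Splitting methods solve (1) by evaluating $A$ and the resolvent of $B$. Standard examples are the forward-backward-forward method of Tseng [1] and the projection and contraction (PC) method of He [2]. For $A=0$ they reduce to the proximal point method, possibly relaxed. Without relaxation, its worst-case residual after $N$ steps has order $N^{-1/2}$ [3].

Two devices are commonly used to speed up these methods. The first is inertia [4]. Mu and Peng [5] applied it only at every second step, and Tan and Qin [6] combined this alternated inertia with the PC method. Their motivation was that an inertial method may be slower than its non-inertial version. They proved weak convergence, and linear convergence for strongly monotone $B$, but these results do not compare the two versions on a given problem.

The second device is Halpern's anchoring [7]. It gives the rate $1/N$ for the proximal point method [8, 9] and for extragradient-type methods [10, 11, 12], and this rate is optimal [13]. However, the basic anchored schemes can be far slower than the plain method when the latter converges linearly.

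Safeguards for fast schemes are usually designed to preserve convergence [14, 15]. Jia, Shehu and Yao [16] required a certified residual bound at every iteration of an Anderson-accelerated proximal point method, and found that this costs two resolvent evaluations per iteration. We study a different requirement, suggested by the motivation of [6]:

*How fast can a method be in the worst case if, on every problem and at every accuracy, it may fall only a prescribed number of steps behind the reference method?*

The obvious strategy spends $D$ spare steps on a separate anchored run. After $N$ steps it guarantees a residual of order $\min\{N^{-1/2},D^{-1}\}$, so it gains nothing until $D$ exceeds $\sqrt N$. We show that the correct order is $(ND)^{-1/2}$ for $1\le D\le N$ (Theorems 3.1 and 3.2). We also show that running $K$ inertial parameters in turn is asymptotically the best way to keep pace with all of them (Theorem 3.3). All results concern a constant step size. The lower bounds concern deterministic methods in infinite dimension, with no restriction on memory or on the points queried. To our knowledge, these trade-offs have not been determined before.

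The upper bound combines two known estimates: an ergodic bound of the type in [17, 18], and the potential function of the fast extragradient method [11, 12]. Reducing a gap first and a residual afterwards is an idea from convex minimization [19]. The lower bound uses resisting oracles and chains [20, 13], chains with a dead zone [21], and a slow rotation as in [3]. Its new ingredient is a hidden switch that forces a competing method to visit the iterates of the reference method.

Section 2 fixes the model. Section 3 presents the algorithm and proves the three theorems. Section 4 gives examples, and Section 5 concludes. Appendix A relates our reference method to the algorithm of [6].

## 2. Preliminaries

We write $J_B=(I+B)^{-1}$, $t_+=\max\{t,0\}$, and $[t]_a=\max\{-a,\min\{t,a\}\}$. If $A$ is $L$-Lipschitz, a constant step size $\zeta<1/L$ is absorbed by replacing $(A,B)$ with $(\zeta A,\zeta B)$. We therefore take the step size to be one.

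**Lemma 2.1** ([22]). *If $A$ is monotone and Lipschitz continuous and $B$ is maximally monotone, then $A+B$ is maximally monotone and $\Omega$ is closed and convex. A map $T:\mathcal H\to\mathcal H$ is nonexpansive if and only if $T=2J_B-I$ for a maximally monotone $B$. In that case the fixed points of $T$ are the zeros of $B$.*

The *residual* of a point $z$ is $\operatorname{res}(z)=\|z-J_{A+B}z\|$. Since $J_{A+B}$ and $I-J_{A+B}$ are nonexpansive,
$$\operatorname{res}(z)\le\|g\|\quad\text{for } g\in(A+B)z,\qquad \operatorname{res}(z)\le\operatorname{dist}(z,\Omega). \tag{2}$$

**Definition 2.1.** A *method* $\mathcal A$ is a deterministic rule that receives a starting point $s_1$ and proceeds in steps. In step $n$ it evaluates $J_B$ once and $A$ at most twice, and then outputs a point $z_n$. Query points and outputs may depend arbitrarily on $s_1$ and on all earlier answers. For a given problem, put
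$$n_{\mathcal A}(\varepsilon)=\inf\{n:\operatorname{res}(z_n)\le\varepsilon\}.$$

**Definition 2.2.** Given relaxation parameters $\{\lambda_n\}$, the *reference method* $\mathcal R$ computes
$$
\begin{aligned}
p_n&=J_B(s_n-As_n), & r_n&=s_n-p_n-(As_n-Ap_n),\\
\delta_n&=\frac{\langle s_n-p_n,r_n\rangle}{\|r_n\|^2}, & s_{n+1}&=s_n-\lambda_n\delta_nr_n,
\end{aligned}\tag{3}
$$
with $\delta_n=1$ if $r_n=0$. Its output in step $n$ is $p_n$.

Constant $\lambda_n$ gives the PC method. The alternated inertial method of [6] with constant step size corresponds to a two-periodic sequence $\{\lambda_n\}$; see Appendix A.

**Definition 2.3.** Fix a class of problems and a nondecreasing function $D:\mathbb N\to[0,\infty)$. A method $\mathcal A$ has *delay $D$* if
$$n_{\mathcal A}(\varepsilon)\le n_{\mathcal R}(\varepsilon)+D\big(n_{\mathcal R}(\varepsilon)\big)$$
for every problem in the class, every starting point and every $\varepsilon>0$. Its *worst-case residual* is
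$$E_N(\mathcal A)=\sup\frac{\min_{n\le N}\operatorname{res}(z_n)}{\operatorname{dist}(s_1,\Omega)},$$
where the supremum is over all problems in the class and all $s_1\notin\Omega$.

**Lemma 2.2.** *Let $e_0,\dots,e_m$ be orthonormal, let $\phi:\mathbb R\to\mathbb R$ be nonexpansive, and let $\beta\in\mathbb R$. Write $v^{(i)}=\langle v,e_i\rangle$ and define*
$$Gv=\beta e_0+\sum_{i=0}^{m-1}\phi(v^{(i)})e_{i+1},\qquad c_0=\beta,\quad c_{i+1}=\phi(c_i).$$
*Then $G$ is nonexpansive and fixes $\sum_{i=0}^m c_ie_i$. If $v\perp e_m$, then $\|v-Gv\|\ge|c_m|/\sqrt{m+1}$.*

*Proof.* The first two claims are immediate. We have $|v^{(0)}-c_0|=|(v-Gv)^{(0)}|$ and
$$|v^{(i)}-c_i|\le|(v-Gv)^{(i)}|+|v^{(i-1)}-c_{i-1}|,\qquad 1\le i\le m.$$
Summation and the Cauchy–Schwarz inequality give the last claim. □

## 3. Main results

Fix $\psi\in(0,1)$ and $\theta\in(0,\frac12]$. The problem class is defined by (C1) and (C2), and the reference method satisfies (C3).

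- (C1) The solution set $\Omega$ is nonempty.
- (C2) $A$ is monotone and $\psi$-Lipschitz, and $B$ is maximally monotone.
- (C3) $\{\lambda_n\}\subset[2\theta,2-2\theta]$ is a fixed sequence.

### 3.1. An algorithm with prescribed delay

---

**Algorithm 3.1.** Reference steps interrupted by anchored blocks

**Initialization:** Choose integers $k_n\ge0$ and a point $s_1\in\mathcal H$. Set $n:=1$.

*Step 1.* Compute (3) and output $p_n$. If $k_n=0$, go to Step 4.

*Step 2.* Put $g_0=0$ and
$$x_0=\bar p_n:=\frac{\sum_{i=1}^n\lambda_i\delta_ip_i}{\sum_{i=1}^n\lambda_i\delta_i}.$$

*Step 3.* For $k=0,\dots,k_n-1$, compute
$$
\begin{aligned}
q_k&=\frac{x_0+kx_k}{k+1}, & y_k&=q_k-\frac{k}{k+1}g_k,\\
x_{k+1}&=J_B(q_k-Ay_k), & g_{k+1}&=q_k-x_{k+1}-Ay_k+Ax_{k+1},
\end{aligned}\tag{4}
$$
and output $x_{k+1}$.

*Step 4.* Set $n:=n+1$ and return to Step 1.

---

**Remark 3.1.** Each pass through (3) or (4) is one step in the sense of Definition 2.1. The anchored blocks do not change the sequence $\{s_n\}$. Hence $p_i$ is output at step $i+\sum_{n<i}k_n$.

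In this subsection, $p$ is the point of $\Omega$ nearest to $s_1$, and $R=\|s_1-p\|$.

**Lemma 3.1.** *Assume (C1)–(C3). Then $\|\bar p_n-p\|\le2R$ and $\min_{i\le n}\operatorname{res}(p_i)^2\le 2R^2/(\theta n)$. Moreover, whenever $g\in(A+B)z$,*
$$\langle g,\bar p_n-z\rangle\le\frac{R^2+4R\|z-p\|}{2\theta n}. \tag{5}$$

*Proof.* By (3), $r_i\in(A+B)p_i$. Squaring $\|s_i-p_i-r_i\|\le\|s_i-p_i\|$ gives $\delta_i\ge\frac12$. For every $z$, the definition of $\delta_i$ yields
$$\|s_i-z\|^2-\|s_{i+1}-z\|^2=2\lambda_i\delta_i\langle r_i,p_i-z\rangle+\lambda_i(2-\lambda_i)\delta_i^2\|r_i\|^2. \tag{6}$$

Take $z=p$. Monotonicity and $\lambda_i(2-\lambda_i)\ge2\theta$ give $\|s_i-p\|\le R$ and $\sum_i\|r_i\|^2\le2R^2/\theta$. The residual bound follows from (2). Since $p=J_B(p-Ap)$, we also have $\|p_i-p\|\le(1+\psi)R$, which bounds $\|\bar p_n-p\|$.

For $g\in(A+B)z$, monotonicity and (6) give
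$$2\Big(\sum_{i=1}^n\lambda_i\delta_i\Big)\langle g,\bar p_n-z\rangle\le\|s_1-z\|^2-\|s_{n+1}-z\|^2\le R^2+2\langle s_1-s_{n+1},p-z\rangle.$$
Now use $\lambda_i\delta_i\ge\theta$ and $\|s_1-s_{n+1}\|\le2R$. □

The first estimate in the next lemma is the potential inequality of [11, 12]. We include its proof.

**Lemma 3.2.** *Assume (C1) and (C2). For $k\ge1$, the iteration (4) satisfies $g_k\in(A+B)x_k$ and*
$$\|g_k\|^2\le\frac2k\langle g_k,x_0-x_k\rangle,\qquad \|x_k-p\|\le\frac{4\|x_0-p\|}{1-\psi}. \tag{7}$$

*Proof.* The inclusion follows from the definition of $J_B$. Put $\hat g_k=q_k-x_{k+1}$. Then
$$\|g_{k+1}-\hat g_k\|\le\psi\|x_{k+1}-y_k\|=\psi\Big\|\frac{k}{k+1}g_k-\hat g_k\Big\|, \tag{8}$$
and
$$k(x_{k+1}-x_k)=x_0-x_{k+1}-(k+1)\hat g_k,\qquad (k+1)(x_{k+1}-x_k)=x_0-x_k-(k+1)\hat g_k.$$
Insert these identities into $k(k+1)\langle g_{k+1}-g_k,x_{k+1}-x_k\rangle\ge0$, which holds for all $k\ge0$. With $V_k=\frac{k^2}{2}\|g_k\|^2+k\langle g_k,x_k-x_0\rangle$, we obtain
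$$V_k-V_{k+1}\ge\tfrac12\|kg_k-(k+1)\hat g_k\|^2-\tfrac{(k+1)^2}{2}\|g_{k+1}-\hat g_k\|^2\ge0.$$
Thus $V_k\le V_0=0$, which is the first estimate.

Let $d=\|x_0-p\|$. Since $\langle g_k,x_k-p\rangle\ge0$, the first estimate gives $k\|g_k\|\le2d$. By (8),
$$(k+1)\|g_{k+1}-\hat g_k\|\le\frac{4\psi d}{1-\psi}.$$
Monotonicity also gives
$$\|x_{k+1}-p\|\le\|x_{k+1}+g_{k+1}-p\|\le\|q_k-p\|+\|g_{k+1}-\hat g_k\|.$$
Therefore $(k+1)\|x_{k+1}-p\|\le k\|x_k-p\|+4d/(1-\psi)$, and induction finishes the proof. □

**Theorem 3.1** (Upper bound). *Assume (C1)–(C3).*

*(i) Let $D(n)$ be nondecreasing and $D(n)/n$ nonincreasing. For every $N\ge1$ there is a choice of $\{k_n\}$ for which Algorithm 3.1 has delay $D$ and*
$$E_N\le\frac{20}{\sqrt{(1-\psi)\,\theta\,N\,(1+\min\{D(N),N\})}}.$$

*(ii) Let $D(n)=\mu n^a$ with $\mu,a\in(0,1]$. There is a single choice of $\{k_n\}$ for which Algorithm 3.1 has delay $D$ and*
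$$E_N\le\frac{50}{\sqrt{a(1-\psi)\,\theta\,N\,(1+D(N))}}\qquad\text{for all }N\ge2.$$

*Proof.* Suppose that $k=k_n\ge1$. Apply (5) with $(z,g)=(x_k,g_k)$. By (7) and $\|x_0-p\|\le2R$,
$$\|g_k\|^2\le\frac{33R^2}{(1-\psi)\theta nk}.$$
If $k_n=0$, use the residual bound in Lemma 3.1 instead. In both cases, some point $z$ output by the end of iteration $n$ satisfies
$$\operatorname{res}(z)^2\le\frac{66R^2}{(1-\psi)\theta\,n(k_n+1)}. \tag{9}$$

(i) Put $\bar D=\min\{D(N),N\}$ and $n=\lceil N/2\rceil$. Take $k_n=\lfloor\bar D/2\rfloor$ and $k_i=0$ for $i\ne n$. Since $k_n\le D(N)/2\le D(n)$, Remark 3.1 shows that the algorithm has delay $D$. Also $n+k_n\le N$ and $k_n+1\ge(1+\bar D)/3$. The claim follows from (9).

(ii) Take $k_n=\lfloor(1-2^{-a})D(n)\rfloor$ for $n\in\{1,2,4,\dots\}$, and $k_n=0$ otherwise. Summing a geometric series gives $\sum_{n\le i}k_n\le D(i)$, so the algorithm has delay $D$.

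Choose a power of two $n$ with $N/4<n\le N/2$. Iteration $n$ ends by step $n+D(n)\le N$. Since $1-2^{-a}\ge a/2$,
$$k_n+1\ge\max\{1,aD(N)/8\}\ge a(1+D(N))/9.$$
The claim again follows from (9). □

### 3.2. Optimality

From now on, $\mathcal H$ is infinite-dimensional and the hard problems have $A=0$. By Lemma 2.1, such a problem is a nonexpansive map $T$ with a fixed point. A method queries $T$ once per step. With $\theta_n=\lambda_n/2\in[\theta,1-\theta]$,
$$s_{n+1}=(1-\theta_n)s_n+\theta_nTs_n,\qquad p_n=\tfrac12(s_n+Ts_n),\qquad\operatorname{res}(z)=\tfrac12\|z-Tz\|. \tag{10}$$
We call $\{s_n\}$ the *reference orbit* of $T$.

In Lipschitz estimates, $\Delta$ denotes the difference between the values at two arbitrary arguments. For a map $\Phi$ into a Hilbert space, points $y,y'$ are *$(\Phi,\gamma)$-close* if $\|\Phi y-\Phi y'\|<\gamma$.

The first lemma redirects one component of the reference orbit by a local change of the operator.

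**Lemma 3.3** (Switch). *Let $Y,W$ be Hilbert spaces, let $\Phi$ map $Y$ into a Hilbert space, and let $\gamma>0$. Suppose that $G:W\to W$ and $\hat w\in W$ satisfy $\sup_w\|Gw\|\le\theta\gamma/3$ and $\|\hat w\|\le\theta\gamma/3$. Let $y_1,\dots,y_i\in Y$, where no $y_n$ with $n<i$ is $(\Phi,\gamma)$-close to $y_i$. Then there is a map $\widetilde G:Y\times W\to W$ such that:*

*(a) $\|\Delta\widetilde G\|^2\le\|\Delta G\|^2+\|\Delta\Phi\|^2$;*

*(b) $\widetilde G(y,w)=Gw$ whenever $y$ is not $(\Phi,\gamma)$-close to $y_i$;*

*(c) the recursion $w_1=0$, $w_{n+1}=(1-\theta_n)w_n+\theta_n\widetilde G(y_n,w_n)$ gives $w_{i+1}=\hat w$.*

*Proof.* Compute $w_1,\dots,w_i$ with $G$ in place of $\widetilde G$, so that $\|w_i\|\le\theta\gamma/3$. Put
$$b=\frac{\hat w-(1-\theta_i)w_i}{\theta_i}.$$
Then $\|Gw-b\|\le\gamma$ for all $w$. Let $\widetilde G(y,w)$ be the projection of $Gw$ onto the closed ball with center $b$ and radius $\|\Phi y-\Phi y_i\|$. This gives (b). Since $\widetilde G(y_i,\cdot)=b$, it also gives (c).

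For (a), translate $b$ to the origin. Project vectors $u,u'$ onto the balls of radii $\rho,\rho'$. The projections have norms $a=\min\{\|u\|,\rho\}$ and $a'=\min\{\|u'\|,\rho'\}$. If $\omega$ is the angle between $u$ and $u'$, chosen arbitrarily if one of them vanishes, the squared distance between the projections is
$$
\begin{aligned}
(a-a')^2+2aa'(1-\cos\omega)&\le(\|u\|-\|u'\|)^2+(\rho-\rho')^2+2\|u\|\|u'\|(1-\cos\omega)\\
&=\|u-u'\|^2+(\rho-\rho')^2.
\end{aligned}
$$
The radii differ by at most $\|\Delta\Phi\|$, so (a) follows. □

The next lemma provides a scalar orbit with separated points whose output is zero at a prescribed step.

**Lemma 3.4** (Timer). *Let $M\in\mathbb N$, $\eta>0$ and $\kappa=1/(2M)$. Define*
$$\ell(t)=\min\{(t-\eta)_+,4M\eta\},\qquad\Gamma(t)=-[t]_\eta+(1-\kappa)\ell(t).$$
*Then $\Gamma(0)=0$, $\Gamma(\eta)=-\eta$, $|\Gamma|\le5M\eta$, and*
$$|\Delta\Gamma|^2+\kappa|\Delta\ell|^2\le|\Delta t|^2,\qquad t-\Gamma(t)\ge2\eta\quad(t\ge\eta). \tag{11}$$
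*There are numbers $4M\eta\ge\sigma_1>\dots>\sigma_{M+1}=0$ with $\sigma_n-\sigma_{n+1}\ge2\theta\eta$ such that $t_n=\eta+\sigma_n$ satisfies*
$$t_{n+1}=(1-\theta_n)t_n+\theta_n\Gamma(t_n),\qquad 1\le n\le M.$$

*Proof.* The map $(\Gamma,\sqrt\kappa\,\ell)$ is continuous and piecewise affine. Its slopes are $(0,0)$, $(-1,0)$ and $(1-\kappa,\sqrt\kappa)$, all of norm at most one. The other properties of $\Gamma$ follow from its definition.

Starting from $\sigma_{M+1}=0$, define
$$\sigma_n=\frac{\sigma_{n+1}+2\theta_n\eta}{1-\kappa\theta_n}.$$
The gaps are at least $2\theta\eta$, and $\sigma_1\le2M\eta(1-\kappa)^{-M}\le4M\eta$. Hence $t_n-\Gamma(t_n)=2\eta+\kappa\sigma_n$, which gives the recursion. □

We now show that a method can be made late if it misses a single point of the reference orbit.

**Lemma 3.5** (A missed point). *Let $\mathcal H=Y\oplus W$ with $W$ infinite-dimensional, and let $\mathcal A$ be a method started at $(y_1,0)$. Fix $Q\in\mathbb N$ and $\gamma>0$, and put*
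$$\varepsilon=\frac{\theta\gamma}{7(Q+2)}.$$
*There is a deterministic $Q$-step method $\mathcal A'$ on $Y$, depending on the reference method only through $\theta$, with the following properties.*

*(i) For every nonexpansive $F:Y\to Y$ there is a nonexpansive $G:W\to W$ with a fixed point of norm at most $\gamma$ such that the queries and outputs of $\mathcal A'$ on $F$ are the $Y$-components of the first $Q$ queries and outputs of $\mathcal A$ on $F\oplus G$.*

*(ii) Suppose that $\|\Delta F\|^2+\|\Delta\Phi\|^2\le\|\Delta y\|^2$, and let $\{y_n\}$ be the reference orbit of $F$. Let $i\le M$, and let $S$ be the set of points that are $(\Phi,\gamma)$-close to $y_i$. Assume that:*

- *(a) $S$ contains no query of $\mathcal A'$ on $F$, and no $y_n$ with $n\le M+1$, $n\ne i$;*
- *(b) $\|y-Fy\|>2\varepsilon$ for all $y\in S$;*
- *(c) $F$ has a fixed point $y^*\notin S$ with $\|\frac12(y_{M+1}+Fy_{M+1})-y^*\|\le\varepsilon$.*

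*Then some problem with $A=0$ and $\Omega\neq\emptyset$ has $n_{\mathcal R}(\varepsilon)\le M+1$ and $n_{\mathcal A}(\varepsilon)>Q$.*

*Proof.* Put $\beta=\theta\gamma/(3\sqrt{Q+2})$. We choose orthonormal vectors $f_0,\dots,f_{Q+1}\in W$ while running $\mathcal A$, and set
$$Gw=\beta f_0+\sum_{l=0}^{Q}[\langle w,f_l\rangle]_\beta\,f_{l+1}.$$
Fix $f_0$ in advance. When query $n$ is made, choose $f_n$ by a fixed rule, orthogonal to the earlier $f_l$ and to the first $n$ queries. The $W$-component of the answer then involves only $f_0,\dots,f_n$. At the end, choose $f_{Q+1}$ orthogonal also to all $Q$ outputs.

Let $\mathcal A'$ run $\mathcal A$, supplying the $W$-components of the answers in this way and obtaining the $Y$-components from its own oracle.

By Lemma 2.2, $G$ is nonexpansive and fixes $w^*=\beta\sum_lf_l$. Both $\|w^*\|$ and $\sup_w\|Gw\|$ are at most $\theta\gamma/3$. This proves (i). The same lemma shows that each of the $Q$ outputs $(y,w)$ satisfies
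$$\|w-Gw\|\ge\frac{\beta}{\sqrt{Q+2}}>2\varepsilon. \tag{12}$$

For (ii), apply Lemma 3.3 with $\hat w=w^*$, and define $T(y,w)=(Fy,\widetilde G(y,w))$. This map is nonexpansive and fixes $(y^*,w^*)$. By (a), it agrees with $F\oplus G$ at all $Q$ queries, so the first $Q$ steps of $\mathcal A$ are unchanged. Every output has residual greater than $\varepsilon$: use (b) if its $Y$-component lies in $S$, and (12) otherwise.

On the other hand, the $W$-component of the reference orbit of $T$ equals $w^*$ at index $i+1$. By (a), it remains $w^*$ through index $M+1$, and the $W$-component of $p_{M+1}$ is also $w^*$. By (c) and (2), $\operatorname{res}(p_{M+1})\le\varepsilon$. □

**Theorem 3.2** (Lower bound). *Let $\mathcal H$ be infinite-dimensional and assume (C3). There is an integer $C_\theta$, depending only on $\theta$, with the following property. If $D$ is nondecreasing and a deterministic method $\mathcal A$ has delay $D$ on the problems with $A=0$ and $\Omega\ne\emptyset$, then*
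$$E_N(\mathcal A)\ge\frac{1}{100\sqrt{N\,(1+\min\{D(C_\theta N),N\})}}\qquad\text{for all }N\ge1.$$

In the problem constructed below, a query can reveal the next link of a chain or visit a point of the reference orbit, but it cannot do both. A small residual requires the whole chain, while a small delay requires the visits.

*Proof.* Choose an integer $C\ge7/\theta$, depending only on $\theta$, so large that $M=CN$ satisfies
$$2^{N+3}(1-\theta/2)^{M-7N/\theta}\le10^{-4}\theta^4M^{-4}\qquad\text{for all }N\ge1. \tag{13}$$
Set $C_\theta=C+1$, fix $N$, and define
$$
\begin{gathered}
h=\frac1{6N},\qquad m=\min\{N+1,\lfloor D(M+1)\rfloor+3\},\qquad\rho=\frac{\sqrt h}{8m},\qquad Q=M+m-2,\\
\kappa=\frac1{2M},\qquad\gamma_1=\frac{\theta h^{3/2}}4,\qquad\eta=\frac{\theta\gamma_1}{15M},\qquad\gamma_2=\theta\eta\sqrt\kappa,\qquad\varepsilon=\frac{\theta\gamma_2}{7(Q+2)}.
\end{gathered}
$$
Since $2\le m\le2N\le M$, we have
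$$N\le Q,\qquad\gamma_1\le\rho,\qquad10^{-4}\theta^4M^{-4}\le\varepsilon<\eta\le\sqrt h/16. \tag{14}$$

Write $\mathcal H=Y\oplus W$ and $Y=\mathbb C\oplus V\oplus U$. Here $\mathbb C$ is a real plane and $V,U,W$ are infinite-dimensional. Take $y_1=(1,0,0)$, and let $\mathcal A'$ be given by Lemma 3.5 with $\gamma=\gamma_2$.

*Step 1: a slow rotation that drives a chain.* For orthonormal vectors $e_0,\dots,e_m\in V$, to be chosen later, define
$$
\begin{aligned}
F_1(x)&=(1-h)e^{\mathrm i\sqrt h}\,(1-h/|x|)_+\,x,\qquad F_1(0)=0,\\
F_2(x,v)&=\sqrt h\,(\tfrac12-|x|)_+\,e_0+\sum_{l=0}^{m-1}\big(v^{(l)}-[v^{(l)}]_\rho\big)e_{l+1},\\
\Phi_1(x,v)&=\big(\sqrt{h/2}\,|x|,\ [v^{(0)}]_\rho,\dots,[v^{(m-1)}]_\rho\big).
\end{aligned}
$$
The map $F_1$ is $(1-h)$-Lipschitz, and $(1-h)^2+h+h/2\le1$. The functions $[t]_\rho$ and $t-[t]_\rho$ are nondecreasing with sum $t$. Hence
$$|\Delta F_1|^2+\|\Delta F_2\|^2+\|\Delta\Phi_1\|^2\le|\Delta x|^2+\|\Delta v\|^2. \tag{15}$$
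Since $F_1(x)$ lies on the ray through $e^{\mathrm i\sqrt h}x$,
$$|x-F_1(x)|\ge|x|\sin\sqrt h\ge\sqrt h/8\qquad\text{if }|x|\ge\tfrac14. \tag{16}$$
The map $(F_1,F_2)$ fixes $(0,v^*)$, where $v^*=\sum_{l=0}^m(\sqrt h/2-l\rho)e_l$. Note that $\|v^*\|^2\le(m+1)h/4\le\frac18$.

Let $(x_n,v_n)$ be its reference orbit from $(1,0)$. Then
$$|x_{n+1}|\le|x_n|-\theta\min\{h,|x_n|\}. \tag{17}$$
If $|x_n|\ge h$, the component of $F_1(x_n)$ along $x_n$ is $(1-h)(|x_n|-h)\cos\sqrt h\ge|x_n|-3h$. Thus $|x_{n+1}|\ge|x_n|-3h$. It follows that $|x_n|\ge\frac12$ and $v_n=0$ for $n\le N+1$.

For $j\le N$, say that a point *visits* $j$ if its $(x,v)$-component is $(\Phi_1,\gamma_1)$-close to $(x_j,0)$. By (17),
$$\|\Phi_1(x_n,v_n)-\Phi_1(x_j,0)\|\ge2\gamma_1\qquad(n\ne j).$$
Together with $\gamma_1\le\rho$, this gives the following facts.

- (V1) A point visits at most one index, and $(x_n,v_n)$ does not visit $j$ if $n\ne j$.
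- (V2) A point that visits some index has $|x|>\frac14$ and $|v^{(l)}|<\rho$ for all $l<m$.

Next we bound the error at index $M+1$. Put $d_{-1}(n)=|x_n|$ and $d_l(n)=|\langle v_n-v^*,e_l\rangle|$ for $0\le l\le m$. These numbers are at most one, because the coordinates of $v_n$ and $v^*$ lie in $[0,\sqrt h/2]$.

For $n\ge\lceil6N/\theta\rceil+1$, (17) gives $|x_n|\le h$, so $F_1(x_n)=0$. For these $n$,
$$d_{-1}(n+1)=(1-\theta_n)d_{-1}(n),\qquad d_l(n+1)\le(1-\theta_n)d_l(n)+\theta_nd_{l-1}(n).$$
Hence $\sum_{l=-1}^m2^{-l}d_l(n)$, which is at most $4$, contracts by the factor $1-\theta/2$ at each such step. Since $v_n$ lies in the span of the $e_l$, (13) and (14) imply
$$\|(x_{M+1},v_{M+1})-(0,v^*)\|\le2^{m+2}(1-\theta/2)^{M-7N/\theta}\le\varepsilon. \tag{18}$$

*Step 2: choosing the chain.* Run $\mathcal A'$ on $F^0=(F_1,F_2,0)$, with only $e_0$ fixed in advance. Suppose that $e_0,\dots,e_l$ have been chosen, where $l<m$. Call the next query *informative* if its $V$-component satisfies $|v^{(l)}|>\rho$. At an informative query, choose $e_{l+1}$ orthogonal to $e_0,\dots,e_l$ and to all queries so far, including the current one.

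Every vector chosen later will also be orthogonal to these queries. Thus each answer is determined when it is requested and agrees with the final map $F^0$. Stop after $N$ steps or at the $m$th informative query, whichever comes first.

*Step 3: there are fewer than $m$ informative queries.* Suppose that the $m$th one occurs at step $n_0\le N$. Then $m\le N$, so
$$m=\lfloor D(M+1)\rfloor+3,\qquad Q=M+1+\lfloor D(M+1)\rfloor. \tag{19}$$
By (V1) and (V2), the first $n_0$ queries visit at most $n_0-m$ indices. Choose an index $j\le n_0-m+1$ that none of them visits. Choose also a unit vector $e\in U$ orthogonal to these queries, and write $t=\langle u,e\rangle$ for $u\in U$.

Take $\Gamma,\ell,\sigma_n$ from Lemma 3.4. Since $5M\eta=\theta\gamma_1/3$, Lemma 3.3 applies to $\Gamma$, $\Phi_1$, $\gamma_1$, the index $j$, and the target $\eta+\sigma_{j+1}$. Denote the resulting map by $\widetilde\Gamma$, and define
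$$F(x,v,u)=\big(F_1(x),\,F_2(x,v),\,\widetilde\Gamma((x,v),t)\,e\big),\qquad\Phi_2(x,v,u)=\sqrt\kappa\,\ell(t).$$
By (11), (15) and Lemma 3.3(a), $\|\Delta F\|^2+|\Delta\Phi_2|^2\le\|\Delta y\|^2$.

The first $n_0$ queries have $t=0$ and do not visit $j$. Therefore $F$ agrees with $F^0$ at these queries, and they are also the first $n_0$ queries of $\mathcal A'$ on $F$.

By (V1), the reference orbit $y_n=(x_n,v_n,t_ne)$ of $F$ satisfies
$$t_n=0\quad(n\le j),\qquad t_n=\eta+\sigma_n\quad(j<n\le M+1).$$
The $M-j$ numbers $\Phi_2(y_n)$ with $j<n\le M$ are at distance at least $2\gamma_2$ from each other and from zero. The first $n_0$ queries have $\Phi_2=0$. The number of remaining queries is
$$Q-n_0\le(M+m-2)-(j+m-1)=M-j-1.$$
Consequently, for some $i$ with $j<i\le M$, no query of $\mathcal A'$ on $F$ is $(\Phi_2,\gamma_2)$-close to $y_i$.

We check the hypotheses of Lemma 3.5(ii).

- Condition (a) follows from the choice of $i$ and the separation just noted, since $\Phi_2(y_n)=0$ for $n\le j$ and for $n=M+1$.
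- A point $y\in S$ has $t>\eta$. If it does not visit $j$, then $\|y-Fy\|\ge2\eta$ by (11). If it visits $j$, then $\|y-Fy\|\ge\sqrt h/8$ by (V2) and (16). Condition (b) follows from (14).
- The point $y^*=(0,v^*,0)$ does not visit $j$, so $F$ fixes it. Also $y^*\notin S$. Since $t_{M+1}=\eta$ and $\Gamma(\eta)=-\eta$, the $U$-component of $\frac12(y_{M+1}+Fy_{M+1})$ vanishes. Condition (c) follows from (15) and (18).

We obtain a problem with $n_{\mathcal R}(\varepsilon)\le M+1$ and, by (19),
$$n_{\mathcal A}(\varepsilon)\ge Q+1>M+1+D(M+1).$$
Since $D$ is nondecreasing, this contradicts the delay assumption.

*Step 4: the residual is large.* By Step 3, the vector $e_m$ has not been chosen after $N$ steps. Choose the remaining $e_l$ orthogonal to the first $N$ queries and outputs. Let $(x,v,u)$ be one of these outputs.

If $|x|\ge\frac14$, then (16) applies. Otherwise, apply Lemma 2.2 to $F_2(x,\cdot)$. Here $\beta\ge\sqrt h/4$, so $c_m=\beta-m\rho\ge\sqrt h/8$. In both cases,
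$$\|(x,v,u)-F^0(x,v,u)\|\ge\frac{\sqrt h}{8\sqrt{m+1}}.$$

Take $G$ from Lemma 3.5(i) for $F^0$. The map $F^0\oplus G$ has a fixed point within distance $(1+\frac18+\gamma_2^2)^{1/2}<1.1$ of the starting point. By (10),
$$E_N(\mathcal A)\ge\frac{1}{1.1\cdot16\sqrt{6N(m+1)}}\ge\frac{1}{50\sqrt{N(m+1)}}.$$
Finally, $m+1\le4(1+\min\{D(C_\theta N),N\})$. □

**Remark 3.2.** For a given $N$, the proof uses the delay assumption at a single accuracy of order $N^{-4}$, on a problem whose initial distance to $\Omega$ is of order one. It does not require a method to match exact termination or exponentially small errors.

**Corollary 3.1** (The optimal trade-off). *Assume (C1)–(C3), and let $\mathcal H$ be infinite-dimensional. Let $D(n)$ be nondecreasing and $D(n)/n$ nonincreasing. Then, for all $N\ge1$,*
$$\inf_{\mathcal A}E_N(\mathcal A)\asymp\frac{1}{\sqrt{N\,(1+\min\{D(N),N\})}},$$
*where the infimum is over deterministic methods with delay $D$. The implied constants depend only on $\theta$ and $\psi$.*

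*Proof.* Combine Theorems 3.1(i) and 3.2 with $D(C_\theta N)\le C_\theta D(N)$. □

### 3.3. Competing with several inertial parameters

Fix $\lambda\in(0,2)$. For $0\le\nu<2/\lambda-1$, let $\mathcal R_\nu$ be the method (3) with
$$\lambda_n=\lambda\quad(n\text{ odd}),\qquad\lambda_n=(1+\nu)\lambda\quad(n\text{ even}). \tag{20}$$
This is the alternated inertial method with inertial parameter $\nu$, and $\mathcal R_0$ is its non-inertial version.

**Theorem 3.3** (Running the candidates in turn is optimal). *Let $\nu_1,\dots,\nu_K\in[0,2/\lambda-1)$ be distinct, and put $n_*(\varepsilon)=\min_ln_{\mathcal R_{\nu_l}}(\varepsilon)$.*

*(i) Running the $K$ methods in turn gives $n_{\mathcal A}(\varepsilon)\le Kn_*(\varepsilon)$ on every problem.*

*(ii) Let $\mathcal H$ be infinite-dimensional. For every deterministic method $\mathcal A$ and every sufficiently large $n$, there are a problem with $A=0$ and $\Omega\neq\emptyset$, a starting point, and an $\varepsilon>0$ such that*
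$$n_*(\varepsilon)\le n,\qquad n_{\mathcal A}(\varepsilon)\ge K(n-4).$$

*Proof.* Part (i) is immediate. For (ii), choose $\theta$ so that all $K$ methods satisfy (C3). A superscript $l$ refers to $\mathcal R_{\nu_l}$.

For $a\in(0,1)$, the orbit of $x\mapsto(1-a)x$ from $1$ is $x_i^l=\prod_{j<i}(1-a\theta_j^l)$. As polynomials in $a$, $x_3^l$ and $x_i^{l'}$ differ whenever $(i,l')\ne(3,l)$. Indeed, their degrees differ if $i\neq3$, and the numbers $\theta_2^l$ are distinct while $\theta_1^l=\lambda/2$ for all $l$.

Choose $a$ outside the countable set of roots of these differences. Since $x_i^{l'}\to0$ as $i\to\infty$, there is $d>0$ such that
$$x_3^l\ge2d,\qquad|x_i^{l'}-x_3^l|\ge2d\quad\text{for }(i,l')\ne(3,l). \tag{21}$$

Put
$$
\begin{gathered}
M=n-1,\qquad Q=K(M-3)-1,\qquad\kappa=\frac1{2M},\\
\Phi_1(x)=\sqrt{a/K}\,x,\qquad\gamma_1=d\sqrt{a/K},\qquad\eta=\frac{\theta\gamma_1}{15M},\qquad\gamma_2=\theta\eta\sqrt\kappa.
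\end{gathered}
$$
For each $l$, take the numbers $\sigma_i^l$ from Lemma 3.4. Apply Lemma 3.3 to $\Gamma$, $\Phi_1$, $\gamma_1$, the points $x_1^l,x_2^l,x_3^l$, and the target $\eta+\sigma_4^l$. Call the resulting map $\widetilde\Gamma_l$. On $Y=\mathbb R\times\mathbb R^K$, define
$$
\begin{aligned}
F(x,t)&=\big((1-a)x,\widetilde\Gamma_1(x,t_1),\dots,\widetilde\Gamma_K(x,t_K)\big),\\
\Phi_2(x,t)&=\sqrt\kappa\,\big(\ell(t_1),\dots,\ell(t_K)\big).
\end{aligned}
$$
Since $(1-a)^2+a\le1$, we have $\|\Delta F\|^2+\|\Delta\Phi_2\|^2\le\|\Delta y\|^2$. Also $F(0)=0$ by (21).

Start at $y_1=(1,0)$. By (21), the orbit $\{y_i^l\}$ activates only switch $l$, and only at index $3$. Its coordinate $t_l$ equals $\eta+\sigma_i^l$ for $4\le i\le M+1$, and its other timer coordinates vanish. Hence the $K(M-3)$ vectors
$$\Phi_2(y_i^l),\qquad1\le l\le K,\quad4\le i\le M,$$
are at distance at least $2\gamma_2$ from each other and from zero.

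Take $\mathcal A'$ and $\varepsilon$ from Lemma 3.5 with $\gamma=\gamma_2$. Since $Q<K(M-3)$, one of these points $y_i^l$ is not $(\Phi_2,\gamma_2)$-close to any query. Thus condition (a) of that lemma holds for $\mathcal R_{\nu_l}$.

A point $y\in S$ has $t_l>\eta$. If $|x-x_3^l|\ge d$, then $\|y-Fy\|\ge2\eta$ by (11). Otherwise $|x|>d$, and $\|y-Fy\|\ge ad$. So condition (b) holds for large $M$.

Finally, the timer coordinates of $\frac12(y_{M+1}^l+Fy_{M+1}^l)$ vanish, and its first coordinate lies in $[0,(1-a\theta)^M]$. Since $\varepsilon$ has order $M^{-5/2}$, condition (c) holds with $y^*=0$ for large $M$.

Lemma 3.5 now gives $n_*(\varepsilon)\le M+1=n$ and $n_{\mathcal A}(\varepsilon)\ge Q+1=K(n-4)$. □

## 4. Examples

In this section, $\mathcal H$ is infinite-dimensional and methods are those of Definition 2.1.

**Example 4.1** (Some delays). Table 1 lists special cases of Corollary 3.1. In the second row, the method of Theorem 3.1(i) depends on $N$. In each other row, one method attains the stated order for all indicated $N$.

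*Table 1: Optimal worst-case residuals*

| Steps allowed when the reference needs $n$ | Optimal order of $E_N$ |
|---|---|
| $n$ | $N^{-1/2}$ |
| $n+D_0$, with $1\le D_0\le N$ | $(ND_0)^{-1/2}$ |
| $n+\sqrt n$ | $N^{-3/4}$ |
| $n+n^a$, with fixed $0<a\le1$ | $N^{-(1+a)/2}$ |
| $(1+\mu)n$, with $0<\mu\le1$ and $N\ge1/\mu$ | $\mu^{-1/2}N^{-1}$ |

**Example 4.2** (Preserving a linear rate). Suppose that $\operatorname{res}(p_n)=O(q^n)$ on some problem, with $0<q<1$. Use Theorem 3.1(ii) with $\mu=1$ and $a<1$. By Remark 3.1, the best residual after $N$ steps is at most $q^{N-O(N^a)}$ on that problem. The asymptotic linear factor is preserved, while the worst-case rate improves to $N^{-(1+a)/2}$.

**Example 4.3** (The cost of the optimal rate). Suppose that $E_N(\mathcal A)\le c/N$ for all $N$, and that $\mathcal A$ has delay $\mu n+b$ with $\mu,b\ge0$. Letting $N\to\infty$ in Theorem 3.2 gives
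$$\mu\ge\frac{1}{10^4c^2C_\theta}.$$
In particular, no method with the rate $O(1/N)$ has delay $o(n)$.

**Example 4.4** (Choosing the inertial parameter). Fix $\nu>0$ in (20). By Theorem 3.3, a guarantee
$$n_{\mathcal A}(\varepsilon)\le c\min\{n_{\mathcal R_0}(\varepsilon),n_{\mathcal R_\nu}(\varepsilon)\}+b$$
for all problems and accuracies requires $c\ge2$. Since $K$ is arbitrary in that theorem, no method stays within a constant factor of the best admissible inertial parameter on every problem.

## 5. Conclusions

We determined, up to constants, how the worst-case residual of a deterministic method depends on its permitted delay behind the PC method with constant step size, with or without alternated inertia. The result holds in infinite dimension for nondecreasing delays with $D(n)/n$ nonincreasing. The optimal order is attained by short anchored runs started at the average of the reference outputs. The same construction shows that keeping pace with $K$ inertial parameters costs asymptotically a factor $K$.

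Our results do not cover randomized methods, variable resolvent parameters such as the self-adaptive rule of [6], or lower bounds in a fixed finite dimension.

## Appendix A. The reference algorithm of Tan and Qin

Algorithm 3.1 of [6] has parameters $\alpha\in(0,2)$, $\chi\in(0,1]$ and $0\le\nu<2/(\alpha\chi)-1$. If its step-size parameters satisfy $\xi_n=1$, $\tau_n=0$ and $\zeta_1L\le\psi$, then its step size remains $\zeta_1$. After rescaling, and with $u_0=u_1$, it reads
$$s_n=\begin{cases}u_n,&n\text{ even},\\u_n+\nu(u_n-u_{n-1}),&n\text{ odd},\end{cases}\qquad u_{n+1}=s_n-\alpha\chi\,\delta_nr_n,$$
where $p_n,r_n,\delta_n$ are as in (3).

For odd $n$, we have $s_{n+1}=s_n-\alpha\chi\,\delta_nr_n$. For even $n$, we have $s_n=u_n$, and hence $s_{n+1}=s_n-(1+\nu)\alpha\chi\,\delta_nr_n$. This is (20) with $\lambda=\alpha\chi$. Condition (C3) holds with $\theta=\frac12\min\{\alpha\chi,\,2-(1+\nu)\alpha\chi\}$.
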